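\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\tilde{\mathbf{E}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vA}{\bm{A}}\newcommand{\vB}{\bm{B}}\newcommand{\vD}{\bm{D}}
\newcommand{\vG}{\bm{G}}\newcommand{\vH}{\bm{H}}\newcommand{\vI}{\bm{I}}
\newcommand{\va}{\bm{a}}\newcommand{\vb}{\bm{b}}\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}\newcommand{\vl}{\bm{\ell}}\newcommand{\vn}{\bm{n}}
\newcommand{\vr}{\bm{r}}\newcommand{\vs}{\bm{s}}\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vbe}{\bm{\beta}}\newcommand{\vps}{\bm{\psi}}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
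\newtheorem{lemma}{Lemma}
\newenvironment{proofsketch}{{\noindent\it\textbf{Sketch of Proof}.}\quad}{\hfill$\square$\par}

\begin{document}

\title{A Sharp Data-Time Tradeoff for the First Optimal $k$-Thresholding Step with Very Sparse Flat Signals and Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal $k$-thresholding step is a binary least-squares problem, which in practice is replaced by its simplest convex relaxation. This paper determines how many measurements a tighter and slower relaxation saves. We study a Sherali--Adams hierarchy whose level $d$ has size $n^{O(d)}$ and which runs from the usual relaxation ($d=1$) to the exact step ($d=k+1$). We consider the first step from the origin, with $m$ Gaussian measurements, step size $1/m$, nonzero entries of equal magnitude, vanishing relative noise, and $k\to\infty$ with $k=n^{o(1)}$. For $d/k\to\gamma<1$ we prove a sharp threshold at $m=2(k-d)\log n$. Above it, every near-minimizer recovers the signal with vanishing relative error. Below it, some feasible point that misses the whole support has relative residual $n^{-\Omega(1)}$. Hence, when $m$ is a fixed fraction of $2k\log n$, the smallest reliable program in the hierarchy has $\exp((1+o(1))(k\log n-m/2))$ variables. If also $k=o(\log n/\log\log n)$, adding all sum-of-squares constraints of degree $d$ does not move the threshold.
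\end{abstract}

\section{Introduction}
In compressed sensing, a $k$-sparse vector $\vx^\star\in\R^n$ is to be estimated from
\begin{equation}
\vy=\vA\vx^\star+\vn,
\end{equation}
where $\vA\in\R^{m\times n}$ is known and $\vn$ is noise. Thresholding methods alternate a gradient step $\vu^p=\vx^p+\eta\vA^T(\vy-\vA\vx^p)$ with a rule that keeps $k$ coordinates. The hard thresholding operator $\mathcal H_k$ keeps the largest ones in magnitude \cite{bd}. Zhao's optimal $k$-thresholding (OT) \cite{zhao} keeps those that fit the data best:
\begin{equation}\label{eq:ot}
\min\big\{\norm{\vy-\vA(\vu^p\odot\vw)}_2^2:\ \mathbf e^T\vw=k,\ \vw\in\{0,1\}^n\big\}.
\end{equation}
Here $\mathbf e$ is the all-one vector and $\odot$ is the entrywise product. Since \eqref{eq:ot} is NP-hard, the relaxed algorithm ROT minimizes over $\vw\in[0,1]^n$ instead and returns $\mathcal H_k(\vu^p\odot\vw)$.

Both algorithms converge under restricted isometry conditions \cite{zhao,zl}. Xu and Zhang \cite{xz}, following \cite{ors}, bounded the contraction factor of ROT in terms of $m$ once $m$ exceeds a large multiple of $k\log(n/k)$. These are sufficient conditions, and they count iterations with the relaxation held fixed. They leave open how much data is lost by relaxing \eqref{eq:ot}, and how much time it takes to win that data back. This is the kind of tradeoff proposed by Chandrasekaran and Jordan \cite{cj}, whose work is one of the motivations of \cite{xz}.

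The question concerns $m$ below $2k\log n$, the threshold for support recovery by the Lasso \cite{wain}. For binary signals, exhaustive search succeeds with far fewer measurements, while an overlap gap property \cite{gz} and low-degree bounds \cite{fp} suggest that fast algorithms do not. Sum-of-squares lower bounds are known for related random problems \cite{bhk,pap}. A recent semidefinite relaxation of sparse ridge regression has a vanishing gap when $m\gg k^2\log n$ \cite{cl}. None of these results locates the threshold of a relaxation whose level is proportional to $k$.

This paper finds that threshold for the Sherali--Adams \cite{sa} hierarchy between ROT and OT. We take $\vA$ Gaussian, $\vx^0=\bm 0$ and $\eta=1/m$, and study the first step (Algorithm~\ref{alg}). Suppose that the nonzero entries have equal magnitude, the relative noise vanishes, $k\to\infty$, $k=n^{o(1)}$ and $d/k\to\gamma<1$. Then all near-minimizers at level $d$ are accurate above, and some are useless below,
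\begin{equation}\label{eq:curve}
m=2(k-d)\log n .
\end{equation}
For $k=o(\log n/\log\log n)$ the same holds for the sum-of-squares hierarchy \cite{las}.

The value \eqref{eq:curve} is what one would get by guessing $d$ nonzero entries and applying $\ell_1$ minimization to the rest. That observation proves neither direction. A relaxation may put its weight on wrong indices, which could make it worse than guessing. It also couples all the guesses, which could make it better. We show that neither effect changes the leading constant.

Section~\ref{sec:pre} defines the relaxations and collects two standard facts. Section~\ref{sec:main} states the results, and Section~\ref{sec:con} lists open problems. Complete proofs are in the appendices.

\begin{algorithm}[t]
\caption{Level-$d$ optimal $k$-thresholding step}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrix $\vA$, measurements $\vy$, sparsity $k$, level $d$
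\ENSURE Estimate $\vx^1$
\STATE $\vu=\vA^T\vy/m$
\STATE Find $\pE$ by solving \eqref{eq:sa} or \eqref{eq:sos}
\STATE $\vx^1=\mathcal H_k(\vu\odot\pE[\vw])$
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}\label{sec:pre}
Throughout, $\vA$ has independent $\mathcal N(0,1)$ entries and columns $\va_v$. The vectors $\vx^\star$ and $\vn$ are deterministic, and $S=\mathrm{supp}(\vx^\star)$ has $k$ elements. Logarithms are natural and $\norm{\cdot}$ is the Euclidean or operator norm. ``With high probability'' (w.h.p.) refers to $n\to\infty$.

\subsection{Useful definitions}
A signal is \emph{flat} if its nonzero entries have the same magnitude. Neither this magnitude nor the signs are given to the algorithm. Put $\vu=\vA^T\vy/m$,
\[
\vr(\vz)=\vy-\vA(\vu\odot\vz),\quad \mathcal P=\{\vz\in[0,1]^n:\mathbf e^T\vz=k\}.
\]
Let $\bm P$ be the orthogonal projection onto $\vy^\perp$, and let $\vxi_v=\bm P\va_v$ and $\vb_v=u_v\vxi_v$. These are the columns of matrices $\bm\Xi$ and $\vB$. Note that $\vB\vz=-\bm P\vr(\vz)$.

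Polynomials in $\vw$ are reduced by $w_v^2=w_v$, and $w_T=\prod_{v\in T}w_v$. A \emph{literal} is $w_v$ or $1-w_v$. For $1\le d\le k+1$, a \emph{level-$d$ functional} is a linear functional $\pE$ on polynomials of degree at most $d$ such that
\begin{itemize}
\item $\pE[1]=1$, and $\pE[(\mathbf e^T\vw-k)F]=0$ if $\deg F<d$;
\item $\pE[J]\ge0$ for every product $J$ of at most $d$ literals.
\end{itemize}
If $|T|<d$ and $\pE[w_T]>0$, define $\vz_T=\pE[w_T\vw]/\pE[w_T]$. This vector lies in $\mathcal P$ and equals $1$ on $T$.

Draw distinct indices $I_1,\dots,I_{\min(d,k)}$ as follows. Given $T_j=\{I_1,\dots,I_j\}$, let $I_{j+1}=v\notin T_j$ with probability $z_{T_j}(v)/(k-j)$. Each ordering of a $j$-set $T$ then has probability $\pE[w_T]/(k)_j$, where $(k)_j=k(k-1)\cdots(k-j+1)$. So the indices are exchangeable. The cardinality constraint also shows that $(\vz_{T_j})_{j<d}$ is a martingale.

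The \emph{Sherali--Adams program} of level $d$ is
\begin{equation}\label{eq:sa}
\min\ \E\norm{\vr(\vz_{T_{d-1}})}^2
\end{equation}
over level-$d$ functionals. Its objective is a sum of quadratic-over-linear functions of the moments, so it is a convex program with $\sum_{j\le d}\binom nj$ variables. Level $1$ is the ROT subproblem, and level $k+1$ is equivalent to \eqref{eq:ot}.

For $d\ge2$, the \emph{sum-of-squares program} of level $d$ is
\begin{equation}\label{eq:sos}
\min\ \pE\big[\norm{\vr(\vw)}^2\big]
\end{equation}
over level-$d$ functionals that also satisfy $\pE[JF^2]\ge0$ whenever $J$ is a product of $l\ge 0$ literals and $l+2\deg F\le d$. In both programs,
\begin{equation}\label{eq:jensen}
\E\norm{\vr(\vz_{T_j})}^2\le\text{objective},\qquad j\le\max(d-2,0).
\end{equation}
For \eqref{eq:sa} this is Jensen's inequality. For \eqref{eq:sos}, sum the inequalities $\pE[w_T\norm{\vr(\vw)-\vr(\vz_T)}^2]\ge0$ over $|T|=j$.

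A sequence of programs is \emph{reliable} if for every sequence $\delta\to0$ there is a sequence $\delta'\to0$ such that, w.h.p., every feasible point with objective at most $\delta\norm{\vy}^2$ gives $\norm{\vx^1-\vx^\star}\le\delta'\norm{\vx^\star}$.

\subsection{Useful facts}
\begin{fact}[Gaussian matrices, \cite{ver,hmt}]\label{f:g}
Let $\vG$ be an $m\times h$ standard Gaussian matrix. Then $\E\norm{\vG}\le\sqrt m+\sqrt h$. A function of $\vG$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $2\le h\le m-4$ and $t\ge1$, the least singular value of $\vG$ is below $(m-h+1)/(et\sqrt m)$ with probability at most $t^{-(m-h+1)}$.
\end{fact}

\begin{fact}[Matrix Bernstein inequality, \cite{tropp}]\label{f:b}
Let $\bar{\bm X}$ be the average of $N$ independent copies of a symmetric $h\times h$ matrix $\bm X$ with $0\preceq\bm X\preceq L\vI$ and $\E\bm X\preceq M\vI$. For $0<t\le M$,
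\[
\PP(\norm{\bar{\bm X}-\E\bm X}\ge t)\le2h\exp(-Nt^2/(3LM)).
\]
\end{fact}

\section{Theoretical Guarantees}\label{sec:main}
We begin with four lemmas, proved in Appendix~\ref{app:lem}. The first contains everything about $\vA$ that recovery needs.

\begin{lemma}\label{l:g}
Let $k\to\infty$, $\vx^\star\in\{0,\pm1\}^n$ and $\norm{\vn}^2=o(km)$. Fix constants $\theta>\limsup 2k\log n/m$ and $K\ge1$. Put $s_v=\theta-u_v^2$ for $v\notin S$ and $s_v=0$ on $S$. W.h.p.\ the following hold uniformly.

\noindent\textbf{a)} $\norm{\vy}^2=(1+o(1))km$, $\norm{(\vu-\vx^\star)_S}^2=o(k)$, $\norm{\vu}_\infty=O(1)$ and $\vs\ge0$.

\noindent\textbf{b)} $\norm{\vA\bm\alpha}=\Theta(\sqrt m\norm{\bm\alpha})$ and $\norm{\vB\bm\alpha}=O(\sqrt m\norm{\bm\alpha})$ for all $Kk$-sparse $\bm\alpha$.

\noindent\textbf{c)} For $v\notin S$ and $v'\ne v$, $\norm{\vb_v}^2=(1+o(1))mu_v^2$ and $\ip{\vb_v}{\vb_{v'}}=o(m)$. For $\vz\in\mathcal P$ and $|H|\le Kk$,
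\[
\sum_{v\notin S}z_v\sum_{v'\in H\setminus v}\ip{\vb_v}{\vb_{v'}}^2=o(km^2).
\]

\noindent\textbf{d)} There is a constant $C_0$, independent of $K$, such that for all $\tau>0$ and all $\vl\in[0,\tau]^n$ vanishing on $S$,
\[
\norm{\vB\vl}^2\le m\Big(\sum_v\ell_vu_v^2\Big)\Big(\frac{\ip{\vs}{\vl}}{k}+C_0\tau\Big).
\]
\end{lemma}

The lower bounds assume, for a fixed $\varepsilon\in(0,2)$, that
\begin{equation}\label{eq:low}
k=n^{o(1)},\qquad 1\le d<k<m\le(2-\varepsilon)(k-d)\log n.
\end{equation}
In this range we set $\bar u=\norm{\vy}/\sqrt{km}$ and
\[
R_0=\exp\Big(\frac m2\Big(\frac1{k-d}-\frac1k\Big)\Big),\qquad N=\lceil R_0n^{\varepsilon/3}\rceil .
\]
The next lemma reduces fitting $\vy$ to making $\bm\Xi\vz$ small.

\begin{lemma}\label{l:pool}
Assume \eqref{eq:low} and let $V=\{v\notin S:1\le u_v/\bar u\le1+n^{-\varepsilon/10}\}$. Given $\vy$ and $V$, the $\vxi_v$ with $v\in V$ are independent standard Gaussian vectors in $\vy^\perp\cong\R^{m-1}$. W.h.p.\ $|V|\ge kN$, $\max_v\norm{\va_v}^2=O(k\log n)$, and every $\vz\in\mathcal P$ supported on $V$ satisfies
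\begin{equation}\label{eq:pool}
\vr(\vz)=-\bar u\,\bm\Xi\vz-\sum_vz_v\bm\epsilon_v,
\end{equation}
where the $\bm\epsilon_v$ do not depend on $\vz$ and $\norm{\bm\epsilon_v}\le n^{-\varepsilon/11}\norm{\vy}$.
\end{lemma}

The third lemma is a general tool for sum-of-squares lower bounds. Let $\mu$ be a positive probability on a finite set $\Omega$, and let $(g_1,\dots,g_k)$ be random in $\Omega^k$. We call the $k$ coordinates \emph{blocks}. A \emph{partial assignment} $W$ is a set of pairs $(j,b)$ with $b\in\Omega$ and distinct blocks $j$. Let $x_W$ be the indicator of agreeing with $W$, as a function on $(\Omega\cup\{\perp\})^k$, where $\perp$ marks an erased block. These functions are linearly independent. Put
\[
L(W)=\PP(g\text{ agrees with }W)\Big/\prod_{(j,b)\in W}\mu(b).
\]

\begin{lemma}\label{l:samp}
Let $2\le d\le k$ and $0<\delta\le1/2$. Suppose that $\PP(g_j=b\mid g_T)\le R\mu(b)$ whenever $j\notin T$ and $|T|<d$. Let $\hat\mu_1,\dots,\hat\mu_k$ be the empirical measures of independent samples of size $N\ge1$ from $\mu$. Define a linear functional by
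\[
Y[x_W]=(1-\delta)^{|W|}L(W)\prod_{(j,b)\in W}\hat\mu_j(b),\qquad |W|\le d.
\]
For an absolute constant $C$, the following holds with probability at least $1-(k|\Omega|)^{Cd}\exp(-(\delta/k)^{Cd}N/R)$. If $J\ge0$ depends on $l$ blocks, $F\in\mathrm{span}\{x_I:|I|\le a\}$ and $l+2a\le d$, then $Y[JF^2]\ge0$. Moreover, $Y$ gives mass at most $2\delta$ to the erasure of any one block.
\end{lemma}

\begin{lemma}\label{l:gram}
Let $1\le d<k\le m'$ and $0<\delta\le1/2$. There are random vectors $\vg_1,\dots,\vg_k\in\R^{m'}$ with $\norm{\vg_j}^2\le m'+1$ and $\norm{\sum_j\vg_j}^2\le2\delta k$ that have the following property. Given at most $d-1$ of them, the density of any other with respect to $\mathcal N(\bm0,\vI)$ is at most
\[
\exp\Big(\frac{m'}2\Big(\frac1{k-d}-\frac1k\Big)\Big)(m'/\delta)^{Cd},
\]
where $C$ is an absolute constant.
\end{lemma}

We now state the recovery theorem. It needs no upper bound on $k$.

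\begin{theorem}\label{t:up}
Fix $\gamma\in[0,1)$ and $\varepsilon>0$. Let $\vx^\star$ be flat, $k\to\infty$ and $\norm{\vn}^2=o(m\norm{\vx^\star}^2)$. If $d\ge\gamma k$ and
\[
m\ge(2+\varepsilon)(1-\gamma)k\log n,
\]
then the programs \eqref{eq:sa} and \eqref{eq:sos} are reliable. In particular, w.h.p.\ every minimizer gives $\norm{\vx^1-\vx^\star}=o(\norm{\vx^\star})$.
\end{theorem}

\begin{proofsketch}
Reveal almost $\gamma k$ indices and stop where the martingale $\vz_{T_j}$ moves little, as in rounding by conditioning \cite{brs}. Revealing a wrong index of small weight adds a nearly orthogonal vector to the fit. The coordinates of large weight cannot cancel it, so those of small weight must. Exchangeability turns this into a lower bound on the norm of their contribution, while Lemma~\ref{l:g}d) gives an upper bound. Above \eqref{eq:curve} the two bounds force this contribution to vanish. What remains is $O(k)$-sparse, and Lemma~\ref{l:g}b) identifies it. See Appendix~\ref{app:up}.
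\end{proofsketch}

The converse holds for every $k$-sparse signal and every noise vector.

\begin{theorem}\label{t:sa}
Assume \eqref{eq:low}. There is $c=c(\varepsilon)>0$ such that w.h.p.\ the program \eqref{eq:sa} has a feasible point with objective at most $n^{-c}\norm{\vy}^2$ and
\begin{equation}\label{eq:bad}
\pE[w_v]=0\ \text{ for }v\in S,\qquad \pE[w_v]\le n^{-c}\ \text{ for all }v.
\end{equation}
\end{theorem}

\begin{proofsketch}
Weight each $d$-tuple from $V$ by the likelihood that it is part of $k$ Gaussian vectors with sum zero. Each new vector contributes a likelihood ratio of at most about $R_0$, and there are many more than $R_0$ candidates. Conditional averages over $V$ are therefore accurate, as in soft covering \cite{wyner}. Deleting a little mass makes the weights feasible. See Appendix~\ref{app:sa}.
\end{proofsketch}

\begin{theorem}\label{t:sos}
Assume \eqref{eq:low} and $d\ge2$. Let $\delta\in(0,1)$ satisfy
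\[
d\log\frac{k\log n}{\delta}=o(\log n).
\]
Then w.h.p.\ the program \eqref{eq:sos} has a feasible point with objective at most $\delta\norm{\vy}^2$ that satisfies \eqref{eq:bad} for some $c=c(\varepsilon)>0$. In particular, if $k=o(\log n/\log\log n)$, then $\delta=(\log n)^{-2}$ is allowed at every level $d\ge2$ satisfying \eqref{eq:low}.
\end{theorem}

\begin{proofsketch}
Apply Lemma~\ref{l:samp} to a discretization of the vectors in Lemma~\ref{l:gram}. Taking moments from a planted law is the idea of pseudo-calibration \cite{bhk}. To prove positivity, we start from a true distribution and replace one block at a time by its sample. Each replacement affects one Schur complement, through a sum of independent matrices. See Appendix~\ref{app:sos}.
\end{proofsketch}

A point satisfying \eqref{eq:bad} gives $\norm{\vx^1-\vx^\star}\ge\norm{\vx^\star}$, so these theorems determine the tradeoff. Take the signal and noise of Theorem~\ref{t:up}, with $k=n^{o(1)}$ and $m\sim2\alpha k\log n$ for a fixed $\alpha\in(0,1)$. Let $d/k\to\gamma$. Then \eqref{eq:sa} is reliable if $\gamma>1-\alpha$ and is not if $\gamma<1-\alpha$. At the critical level,
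\begin{equation}
\log(\text{number of variables})\sim k\log n-\frac m2 .
\end{equation}
To leading order in the exponent, each measurement divides the size of the program by $\sqrt e$. For $k=o(\log n/\log\log n)$ the same conclusions hold for \eqref{eq:sos}.

The spurious points even beat the true support. In the regime above with $\vn=\bm0$, rotation invariance gives $\norm{(\vu-\vx^\star)_S}^2\sim(k/m)\norm{\vx^\star}^2$ w.h.p. The indicator of $S$ therefore has objective $(1+o(1))\norm{\vy}^2/(2\alpha\log n)$. This exceeds both $n^{-c}\norm{\vy}^2$ and $(\log n)^{-2}\norm{\vy}^2$.

The lower bounds have two limits. They exhibit a bad near-minimizer, and do not assert that every exact minimizer is bad. They also concern only these relaxations: lattice reduction recovers noiseless integer signals from far fewer measurements \cite{lll}.

\section{Conclusion and future work}\label{sec:con}
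We studied the first optimal thresholding step for flat signals with Gaussian measurements, vanishing relative noise, $k\to\infty$ and $k=n^{o(1)}$. To leading order, each Sherali--Adams level between ROT and OT saves $2\log n$ measurements. When $k=o(\log n/\log\log n)$, sum-of-squares constraints save no more.

It remains open whether the last statement holds for larger $k$, and whether $\log(n/k)$ replaces $\log n$ when $k$ is a power of $n$. The curves for unequal amplitudes, for sub-Gaussian matrices and for several iterations are also not determined here.

\onecolumn
\appendices

\section{Proof of Theorem \ref{t:up}}\label{app:up}
By scaling, assume $\vx^\star\in\{0,\pm1\}^n$. Fix $\theta$ with
\[
\frac{2}{(2+\varepsilon)(1-\gamma)}<\theta<\frac1{1-\gamma},
\]
and with $\theta>1$ if $\gamma>0$. We work on the event of Lemma~\ref{l:g}, with $K$ chosen below. From now on $\E$ refers only to the random indices. Fix a feasible point with objective at most $\delta\norm{\vy}^2=o(km)$. All estimates are uniform over such points. By parts a) and b) of the lemma, the indicator of $S$ has objective $o(km)$, so minimizers are covered.

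Let $f(\vz)=\sum_{v\notin S}z_v$. It suffices to prove $f(\vz_\emptyset)=o(k)$. Indeed, $\vz_\emptyset=\pE[\vw]$ is then within $o(k)$ of the indicator of $S$ in $\ell_1$. Lemma~\ref{l:g}a) gives $\norm{\vu\odot\vz_\emptyset-\vx^\star}^2=o(k)$, and $\mathcal H_k$ at most doubles the distance to a $k$-sparse vector.

For $\vz\in\mathcal P$ we have $\ip{\vy}{\vr(\vz)}/m=\norm{\vy}^2/m-\sum_vz_vu_v^2$. Also $\sum_{v\in S}|u_v^2-1|=o(k)$. Hence
\begin{equation}\label{eq:budget}
\big|\ip{\vs}{\vz}-(\theta-1)f(\vz)\big|\le o(k)+\norm{\vy}\norm{\vr(\vz)}/m .
\end{equation}
If $\gamma=0$, then $\theta<1$, and \eqref{eq:jensen}, \eqref{eq:budget} and $\vs\ge0$ give $f(\vz_\emptyset)=o(k)$. So let $\gamma>0$.

\medskip\noindent\textbf{Step 1: parameters.}
Choose $\gamma'\in(0,\gamma)$ with $\kappa_0:=\gamma'/(1-\gamma')>\theta-1$, and put $\rho=(\gamma-\gamma')/3$. Choose $\tau\in(0,1/2)$ with
\begin{equation}\label{eq:tau}
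(1-2\tau)\kappa_0>\theta-1+\frac{C_0\tau}{1-\gamma},
\end{equation}
and take $K=1+4/\tau$. The martingale increments $\sigma_j=\E\norm{\vz_{T_j}-\vz_{T_{j-1}}}^2$ sum to at most $k$. So some integer $D\in[\gamma'k,(\gamma'+\rho)k]$ has $\sigma_D+\sigma_{D+1}\le3/\rho$. Write
\[
T=T_D,\qquad i=I_{D+1},\qquad U=T\cup\{i\},\qquad \kappa=\frac{D+1}{k-D}.
\]
For large $k$ we have $\kappa\ge\kappa_0$ and $1+\kappa\le1/(1-\gamma)$.

Let $\phi$ equal $1$ on $[0,\tau/2]$, equal $0$ on $[\tau,1]$, and be linear in between. For $X\in\{T,U\}$ define
\[
\ell_X(v)=z_X(v)\phi(z_X(v))\,1_{\{v\notin S\}},\qquad
\beta_X(v)=\phi(z_{X\setminus v}(v))\,1_{\{v\in X\setminus S\}},
\]
\[
\vh_X=\vz_X-\vl_X,\qquad \vps_X=\vbe_X-(2+\kappa)\vh_X,\qquad \mathcal E=\sum_v\ell_T(v)u_v^2\le\theta k .
\]
Thus $\vl_X$ is the part of $\vz_X$ on wrong indices of small weight. The vector $\vbe_X$ marks the revealed wrong indices whose weight is small given the others. The vectors $\vbe_X$, $\vh_X$ and $\vps_X$ have norm $O(\sqrt k)$ and are supported on $S\cup\{v:z_X(v)>\tau/2\}$. Any combination of them for $X=T,U$ is therefore $Kk$-sparse. We will bound $\E\norm{\vB\vl_T}^2$ from both sides in terms of $\E\mathcal E$.

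\medskip\noindent\textbf{Step 2: upper bound.}
Let $\bar s$ be the average of $s_v$ over $T$, and let $\bar s'$ be its average over the next $\lfloor\rho k\rfloor$ indices. Since $0\le s_v\le\theta$, exchangeability gives $\E(\bar s-\bar s')^2=O(1/k)$. It also gives
\[
\E[\bar s'\mid T]=\hat s:=\frac1{k-D}\sum_{v\notin T}z_T(v)s_v .
\]
So $\E(\bar s-\hat s)^2=O(1/k)$. Now $\ip{\vs}{\vz_T}=D\bar s+(k-D)\hat s$. By \eqref{eq:jensen}, \eqref{eq:budget} and $f\le k$,
\[
(1+\kappa)\ip{\vs}{\vl_T}\le(k+1)\hat s\le(\theta-1)k+Z,
\]
where $Z\ge0$ and $\E Z=o(k)$. Lemma~\ref{l:g}d) yields $\norm{\vB\vl_T}^2=O(km)$ and
\begin{equation}\label{eq:upper}
(1+\kappa)\E\norm{\vB\vl_T}^2\le\Big(\theta-1+\frac{C_0\tau}{1-\gamma}\Big)m\,\E\mathcal E+o(km).
\end{equation}

\medskip\noindent\textbf{Step 3: revealing $i$ changes little.}
The map $t\mapsto t(1-\phi(t))$ is Lipschitz, so $\E\norm{\vh_U-\vh_T}^2=O(\sigma_{D+1})=O(1)$. Exchanging the roles of $v$ and $i$ gives
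\[
\E\sum_{v\in T}\big(z_{U\setminus v}(v)-z_{T\setminus v}(v)\big)^2
=D\,\E\big(z_{T_D}(i)-z_{T_{D-1}}(i)\big)^2\le\frac{D\sigma_D}{k-D},
\]
because each value of $i$ has conditional probability at most $1/(k-D)$. Thus $\E\norm{\vbe_U-\vbe_T}^2=O(1)$, and $\bm\Delta=\vps_U-\vps_T$ satisfies $\E\norm{\bm\Delta}^2=O(1)$. By Lemma~\ref{l:g}b),
\begin{equation}\label{eq:stable}
\E\ip{\vB\vbe_U}{\vB\vps_U}=\E\ip{\vB\vbe_T}{\vB\vps_T}+O(m\sqrt k).
\end{equation}

\medskip\noindent\textbf{Step 4: lower bound.}
Given $U$, the index $i$ is uniform in $U$. Given $T$, it has law $z_T/(k-D)$ outside $T$. These two facts give, respectively,
\[
\E\ip{\vB\vbe_U}{\vB\vps_U}=(D+1)\E\big[\beta_U(i)\ip{\vb_i}{\vB\vps_U}\big],\qquad
\kappa\,\E\ip{\vB\vl_T}{\vB\vps_T}=(D+1)\E\big[\beta_U(i)\ip{\vb_i}{\vB\vps_T}\big].
\]
Subtracting and using \eqref{eq:stable},
\begin{equation}\label{eq:ibp}
\E\ip{\vB\vbe_T-\kappa\vB\vl_T}{\vB\vps_T}=(D+1)\,\E\Big[\beta_U(i)\sum_v\ip{\vb_i}{\vb_v}\Delta_v\Big]+o(km).
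\end{equation}
Let $H=S\cup\{v:z_T(v)\ge\tau/4\}$. This set depends only on $T$ and has at most $Kk$ elements. We split the sum over $v$ into three parts.
\begin{itemize}
\item Let $v\in H\setminus i$. Lemma~\ref{l:g}c) gives $\E[1_{\{i\notin S\}}\sum_{v\in H\setminus i}\ip{\vb_i}{\vb_v}^2]=o(m^2)$. By Cauchy--Schwarz and $\E\norm{\bm\Delta}^2=O(1)$, these terms contribute $o(km)$.
\item Let $v\notin H\cup\{i\}$. Then $\Delta_v\ne0$ requires $z_U(v)>\tau/2$, while $z_T(v)<\tau/4$. The expected number of such $v$ is at most $16\sigma_{D+1}/\tau^2=O(1)$. Each has $|\Delta_v|=O(1)$ and, when $i\notin S$, $\ip{\vb_i}{\vb_v}=o(m)$. These terms also contribute $o(km)$.
\item Let $v=i$. If $\beta_U(i)>0$, then $i\notin S$ and $h_T(i)<\tau$. So $\Delta_i\le1-(2+\kappa)(1-\tau)\le-(1+\kappa)(1-2\tau)$. Moreover $\norm{\vb_i}^2=(1+o(1))mu_i^2$ and $(D+1)\E[\beta_U(i)u_i^2]=\kappa\E\mathcal E$.
\end{itemize}
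The right side of \eqref{eq:ibp} is therefore at most $-(1+\kappa)(1-2\tau)\kappa m\E\mathcal E+o(km)$.

For the left side, write $\vB\vps_T=\vB\vbe_T+(2+\kappa)\vB\vl_T-(2+\kappa)\vB\vz_T$. The last term contributes $o(km)$, since $\E\norm{\vB\vz_T}^2\le\E\norm{\vr(\vz_T)}^2=o(km)$. The other terms give
\[
\ip{\vB\vbe_T-\kappa\vB\vl_T}{\vB\vbe_T+(2+\kappa)\vB\vl_T}
=\norm{\vB(\vbe_T+\vl_T)}^2-(1+\kappa)^2\norm{\vB\vl_T}^2\ge-(1+\kappa)^2\norm{\vB\vl_T}^2 .
\]
Consequently
\begin{equation}\label{eq:lower}
(1+\kappa)\E\norm{\vB\vl_T}^2\ge(1-2\tau)\kappa\,m\,\E\mathcal E-o(km).
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
By \eqref{eq:tau}, \eqref{eq:upper} and \eqref{eq:lower}, we have $\E\mathcal E=o(k)$ and $\E\norm{\vB\vl_T}^2=o(km)$. The component of $\vA(\vu\odot\vl_T)$ along $\vy$ has length $m\mathcal E/\norm{\vy}$. Hence $\E\norm{\vA(\vu\odot\vl_T)}^2=o(km)$. Since
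\[
\vA(\vu\odot\vh_T-\vx^\star)=\vn-\vr(\vz_T)-\vA(\vu\odot\vl_T),
\]
Lemma~\ref{l:g}b) gives $\E\norm{\vu\odot\vh_T-\vx^\star}^2=o(k)$. On $S$ we have $\vh_T=\vz_T$, so Lemma~\ref{l:g}a) gives $\E\sum_{v\in S}(1-z_T(v))^2=o(k)$. By the martingale property and Cauchy--Schwarz, $f(\vz_\emptyset)=\E\sum_{v\in S}(1-z_T(v))=o(k)$. \hfill$\square$

\section{Proof of Theorem \ref{t:sa}}\label{app:sa}
Condition on $\vy$ and $V$, and keep $N$ indices of $V$. Put $m'=m-1$ and $R=R_0n^{\varepsilon/6}$. We use throughout that $d$, $k$ and $m$ are $n^{o(1)}$. By \eqref{eq:pool}, it suffices to find a level-$d$ functional on these indices with marginals $n^{-\Omega(1)}$ and $\E\norm{\bm\Xi\vz_{T_{d-1}}}^2=n^{-\Omega(1)}$.

\medskip\noindent\textbf{Step 1: likelihood ratios.}
Take $k$ independent standard Gaussian vectors in $\R^{m'}$ and subtract their mean, obtaining $\vg_1,\dots,\vg_k$. For $j\le d$, let $L_j$ be the density of $(\vg_1,\dots,\vg_j)$ relative to the standard Gaussian law. It is a symmetric function. Put $L_0=1$, $\Lambda_j=L_j/L_{j-1}$ and $q=k-j+1\ge2$. Given its predecessors,
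\[
\vg_j=-\frac1q\sum_{l<j}\vg_l+\sqrt{1-1/q}\;\bm\zeta,\qquad\bm\zeta\sim\mathcal N(\bm0,\vI).
\]
So $\Lambda_j=(1-1/q)^{-m'/2}\exp((\norm{\vg_j}^2-\norm{\bm\zeta}^2)/2)$. Corresponding coordinates of $\vg_j$ and $\bm\zeta$ have variances $1-1/k$ and $1$, and covariance $\sqrt{1-1/q}$. For $t=\varepsilon/24$, a Gaussian integral gives
\[
\E\Lambda_j^t=\Big(\frac q{q-1}\Big)^{tm'/2}\Big(1+\frac tk-t^2\Big(\frac1q-\frac1k\Big)\Big)^{-m'/2}\le R_0^t\,e^{t^2m/q}\le R_0^t\,n^{2t^2}.
\]
Here we used $q-1\ge k-d$ and $-\log(1+x)\le-x+x^2$ for $|x|\le t/q$. By Markov's inequality, $\PP(\Lambda_j>R)\le n^{-2t^2}$ under the law of the $\vg$'s.

\medskip\noindent\textbf{Step 2: weights on tuples.}
Give an ordered tuple of distinct indices the weight $\pi_j(v_1,\dots,v_j)=L_j(\vxi_{v_1},\dots,\vxi_{v_j})/(N)_j$. Let $\bm f$ be a vector-valued function of $(\vg_1,\dots,\vg_j)$, and let $\bar{\bm f}$ be its conditional mean given the first $j-1$ arguments. With $T$ ranging over $(j-1)$-tuples, we claim that
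\begin{equation}\label{eq:cover}
\E\sum_T\Big\|\sum_{v\notin T}\pi_j(T,v)\bm f(\vxi_T,\vxi_v)-\pi_{j-1}(T)\bar{\bm f}(\vxi_T)\Big\|\le\Big(\sqrt{2R/N}+2n^{-t^2}\Big)\big(\E\norm{\bm f(\vg)}^2\big)^{1/2}.
\end{equation}
By symmetry and a change of measure, the left side is the expected distance between $\bar{\bm f}$ and an average of $N-j+1\ge N/2$ conditionally independent copies of $\Lambda_j\bm f$. In this average the first $j-1$ arguments are $\vg_1,\dots,\vg_{j-1}$ and the last is standard Gaussian. The part with $\Lambda_j\le R$ has mean conditional variance at most $2R\,\E\norm{\bm f(\vg)}^2/N$. The rest contributes at most $2\E[\norm{\bm f(\vg)}1_{\{\Lambda_j>R\}}]$. Cauchy--Schwarz proves \eqref{eq:cover}.

Apply \eqref{eq:cover} to the constant $1$ for each $j\le d$. For $j=d$, apply it also to $\bm f=\vg_1+\dots+\vg_{d-1}+(k-d+1)\vg_d$, which has $\bar{\bm f}=\bm0$ and $\E\norm{\bm f}^2\le k^2m$. Call a $d$-tuple \emph{bad} if $\Lambda_d>R$ for one of its orderings. The bad tuples have expected weight at most $dn^{-2t^2}$. By Markov's inequality, w.h.p.\ all of the following hold:
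\begin{itemize}
\item $\pi_{d-1}$ and $\pi_d$ have total weight $1\pm n^{-\Omega(1)}$;
\item $\sum_T\norm{\sum_v\pi_d(T,v)\bm f(\vxi_T,\vxi_v)}=n^{-\Omega(1)}$;
\item the bad tuples have weight $n^{-\Omega(1)}$.
\end{itemize}

\medskip\noindent\textbf{Step 3: deletion.}
Delete the bad tuples. Then repeat the following for as long as possible. If the surviving extensions $(T,v)$ of some $(d-1)$-tuple $T$ have total weight in $(0,n^{-\varepsilon/12}\pi_{d-1}(T))$, delete every $d$-tuple containing the elements of $T$. Each $(d-1)$-set is used at most once. The weight lost in this process is thus at most $dn^{-\varepsilon/12}\sum_T\pi_{d-1}(T)=n^{-\Omega(1)}$.

After normalization, the surviving weights are the law of an exchangeable tuple $(I_1,\dots,I_d)$. Each survivor has $\pi_d(T,v)\le2R\pi_{d-1}(T)/N$. Hence
\[
\PP(I_j=v\mid I_1,\dots,I_{j-1})\le2n^{-\varepsilon/12}
\]
for $j=d$. By exchangeability and averaging, the same bound holds for all $j\le d$.

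\medskip\noindent\textbf{Step 4: the functional.}
Define $\pE[w_{\{v_1,\dots,v_j\}}]=(k)_j\,\PP(I_1=v_1,\dots,I_j=v_j)$. Summing over the last index gives the cardinality constraint. For $v\notin T$ and $|T|<d$,
\[
\pE[w_Tw_v]\le2kn^{-\varepsilon/12}\,\pE[w_T]\le\pE[w_T]/(2d).
\]
This gives \eqref{eq:bad}. For disjoint $T,Q$ with $|T|+|Q|\le d$, it also gives
\[
\pE\Big[w_T\prod_{v\in Q}(1-w_v)\Big]\ge\Big(2-\big(1+\tfrac1{2d}\big)^d\Big)\pE[w_T]\ge0 .
\]
So $\pE$ is a level-$d$ functional, and its random indices are $(I_j)$.

Finally, $\bm\Xi\vz_{T_{d-1}}$ is the conditional mean of $\bm f(\vxi_{I_1},\dots,\vxi_{I_d})$ given $T_{d-1}$. By Lemma~\ref{l:pool}, $\norm{\bm f}\le n^{o(1)}$ on all tuples. The deletions therefore change the second bound in the list of Step 2 by only $n^{-\Omega(1)}$. Thus $\norm{\bm\Xi\vz_{T_{d-1}}}$ has mean $n^{-\Omega(1)}$ and maximum at most $n^{o(1)}$, so its mean square is $n^{-\Omega(1)}$. \hfill$\square$

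\section{Proof of Theorem \ref{t:sos}}\label{app:sos}
Condition on $\vy$ and $V$, and choose $k$ disjoint groups of $N$ indices in $V$. Put $\delta_1=\delta/(k\log n)^4$. Take the vectors of Lemma~\ref{l:gram} with $m'=m-1$ and parameter $\delta_1$.

Cover the ball of radius $\sqrt m$ in $\R^{m'}$ by the grid cubes of diameter $\delta_1/k$ that meet it. Let $\Omega$ consist of these cubes and one more cell, the rest of the space. Let $\mu$ be the Gaussian measure on $\Omega$, and let $g_j$ be the cell containing $\vg_j$. The hypothesis of Lemma~\ref{l:samp} holds with $R=R_0(m/\delta_1)^{Cd}=R_0n^{o(1)}$. Also $N/R\ge n^{\varepsilon/4}$, while $(k/\delta_1)^{Cd}$ and $\log|\Omega|$ are $n^{o(1)}$. Let $\hat\mu_j$ be the empirical law of the cells of the $\vxi_v$ in group $j$. The conclusion of Lemma~\ref{l:samp}, with parameter $\delta_1$, then holds w.h.p.

For each $j$, independently, draw a map from $\Omega\cup\{\perp\}$ to group $j$. A cell with $\hat\mu_j(b)>0$ is sent to a uniform index $v$ of the group with $\vxi_v\in b$. Every other value is sent to a uniform index of the group. For fixed maps, a point of $(\Omega\cup\{\perp\})^k$ determines a binary $\vw$ with exactly $k$ ones, and each $w_v$ depends on at most one block. Composing $Y$ with this substitution therefore gives a feasible point of \eqref{eq:sos}. Let $\pE$ be its average over the maps. Then $\pE[w_v]\le(R+1)/N$ for all $v$ and $\pE[w_v]=0$ outside $V$, which gives \eqref{eq:bad}.

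It remains to bound the objective. Let $\bm c_j$ be the center of the cube in block $j$, or $\bm0$ if that block holds $\perp$ or the outer cell. The quantity $Y[\norm{\sum_j\bm c_j}^2]$ is a sum of $k^2$ terms, each an average over one or two independent samples. Its expectation over the samples is its value under the true law of $(g_j)$ with independent erasures of probability $\delta_1$. By Lemma~\ref{l:gram} this value is $O(\delta_1k^2m)$. The ratio $L$ has mean $1$, and it is at most $R$ on one block and $R^2$ on two. So each term has variance $O(m^2(R/N+R^2/N^2))$. By Chebyshev's inequality, w.h.p.
\[
Y\Big[\big\|\textstyle\sum_j\bm c_j\big\|^2\Big]=O(\delta_1k^2m)+n^{-\Omega(1)}.
\]
For fixed maps write $\bm\Xi\vw=\sum_j(\bm c_j+\bm d_j)$, where $\bm d_j$ depends only on block $j$. We have $\norm{\bm d_j}\le\delta_1/k$ on occupied cubes, and $\norm{\bm d_j}^2=O(k\log n)$ on $\perp$, which has mass at most $2\delta_1$. All other values have mass zero under $Y$. Since $Y$ is nonnegative on squares of degree-one functions,
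\[
Y\Big[\big\|\textstyle\sum_j\bm d_j\big\|^2\Big]\le k\sum_jY[\norm{\bm d_j}^2]=O(\delta_1k^3\log n).
\]
In the same way, $\pE[\norm{\sum_vw_v\bm\epsilon_v}^2]\le k^2n^{-2\varepsilon/11}\norm{\vy}^2$. Since $\bar u\le\norm{\vy}$ and $\delta=n^{-o(1)}$, \eqref{eq:pool} shows that the objective is $o(\delta)\norm{\vy}^2$. \hfill$\square$

\section{Proof of Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{l:g}}
We have $k\log n=O(m)$, and hence $k+\log n=o(m)$. The columns outside $S$ are independent of $\vy$. Put $\hat{\vy}=\vy/\norm{\vy}$.

\textbf{Proof of part a)}: W.h.p.\ $\norm{\vA_S^T\vA_S/m-\vI}=o(1)$, which gives the first two claims. Also w.h.p.\ $\ip{\va_v}{\hat{\vy}}^2\le2\log n$ for all $v\notin S$. For these $v$, $u_v^2\le(2+o(1))k\log n/m<\theta$. For $v\in S$, write $mu_v=x_v^\star\norm{\va_v}^2+\ip{\va_v}{\vy-x_v^\star\va_v}$. The two vectors in the inner product are independent. So w.h.p.\ the inner product is $O(\sqrt{km\log n})=O(m)$ for all $v\in S$.

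\textbf{Proof of part b)}: There are $e^{O(m)}$ supports. Apply Fact~\ref{f:g} and a union bound, taking $t$ to be a large multiple of $\sqrt m$ for the upper bound and a large constant for the lower bound. The claim about $\vB$ follows from $\norm{\vu}_\infty=O(1)$.

\textbf{Proof of part c)}: Gaussian tail bounds give $\norm{\vxi_v}^2=(1+o(1))m$ and $\ip{\vxi_v}{\vxi_{v'}}=O(\sqrt{m\log n})$, uniformly for $v\notin S$ and $v'\ne v$. Now let $F$ be disjoint from $S\cup H$, with $|F|\le k$, and condition on the columns outside $F$. Project the $\va_v$, $v\in F$, onto the span of $\{\vxi_{v'}:v'\in H\}$. The total squared length is $\chi^2$ with at most $Kk^2$ degrees of freedom. So w.h.p.\ it is $O(k^2+k\log n)$ for all $n^{O(k)}$ pairs $(F,H)$. By a) and b),
\[
\sum_{v\in F}\sum_{v'\in H\setminus v}\ip{\vb_v}{\vb_{v'}}^2=O\big(m(k^2+k\log n)\big)=o(km^2).
\]
If $F$ meets $H$, apply this to $F\cap\Pi$ and $H\setminus\Pi$ for a uniformly random set $\Pi$. Each pair $v\ne v'$ is counted with probability $1/4$, so the bound persists. Finally, every $\vz\in\mathcal P$ is a convex combination of indicators of $k$-sets.

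\textbf{Proof of part d)}: For $F$ disjoint from $S$ with $|F|=h$, let
\[
Z_F=\sup_{\bm q\perp\vy,\ \norm{\bm q}=1}\big(\norm{\vA_F^T\hat{\vy}}^2+\norm{\vA_F^T\bm q}^2\big)^{1/2}.
\]
This is $1$-Lipschitz in $\vA_F$ and has mean at most $\sqrt m+2\sqrt h$. Apply Fact~\ref{f:g} with $t^2=2h\log n+2m$ and sum over all $F$. The failure probability is at most $e^{1-m}$. Hence, for any fixed $\varepsilon'>0$, w.h.p.\ $Z_F^2\le(2+\varepsilon')h\log n+C_0m$ for all $F$, with $C_0=C_0(\varepsilon')$. We have $\ip{\va_v}{\hat{\vy}}^2=(1+o(1))(m/k)u_v^2$. For $\varepsilon'$ small enough, every unit $\bm q\perp\vy$ therefore satisfies
\[
\sum_{v\in F}\ip{\va_v}{\bm q}^2\le\frac mk\sum_{v\in F}s_v+C_0m .
\]
Integrating over the sets $F=\{v:\ell_v>t\}$, $0\le t\le\tau$, gives $\sum_v\ell_v\ip{\va_v}{\bm q}^2\le m\ip{\vs}{\vl}/k+C_0\tau m$. Apply Cauchy--Schwarz to $\ip{\vB\vl}{\bm q}=\sum_v\ell_vu_v\ip{\va_v}{\bm q}$ and maximize over $\bm q$. \hfill$\square$

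\subsection{Proof of Lemma \ref{l:pool}}
Given $\vy$, the numbers $c_v=\ip{\va_v}{\hat{\vy}}$ with $v\notin S$ are independent standard Gaussians, and they are independent of the corresponding $\vxi_v$. Since $u_v/\bar u=c_v\sqrt{k/m}$, the first claim follows. The size of $V$ is binomial with mean at least
\[
n^{1-\varepsilon/10-o(1)}e^{-m/(2k)}=R_0\,n^{1-\varepsilon/10-o(1)}e^{-m/(2(k-d))}\ge R_0\,n^{2\varepsilon/5-o(1)} .
\]
So $|V|\ge kN$ w.h.p. The bound on the column norms follows from Fact~\ref{f:g} and $m\le2k\log n$. Finally, $u_v\va_v=\vy/k+\bar u\vxi_v+\bm\epsilon_v$, where
\[
\bm\epsilon_v=\big((u_v/\bar u)^2-1\big)\vy/k+(u_v-\bar u)\vxi_v .
\]
For $v\in V$ this has norm at most $n^{-\varepsilon/10+o(1)}\norm{\vy}$. Summing against $\vz$ gives \eqref{eq:pool}. \hfill$\square$

\subsection{Proof of Lemma \ref{l:samp}}
Let $M\le k^{2d}$ be the number of sets of at most $d$ blocks, and put
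\[
\lambda_0=M^{-2}(\delta/2)^d,\qquad t=\frac{\lambda_0}{4k},\qquad \omega=\frac{\delta^d\lambda_0}{2^{d+2}dM}.
\]
Let $Y_j$ be defined like $Y$, but with $\mu$ in place of $\hat\mu_{j+1},\dots,\hat\mu_k$. Then $Y_k=Y$. The functional $Y_0$ is a true expectation: draw $g$ and erase each block independently with probability $\delta$.

\medskip\noindent\textbf{Step 1: approximate consistency.}
For $|W|<d$ and a block $j$ not in $W$, the function $b\mapsto L(W\cup(j,b))$ has $\mu$-mean $L(W)$ and is at most $RL(W)$. By Fact~\ref{f:b}, its $\hat\mu_j$-mean is $(1\pm\omega)L(W)$, except with probability $2\exp(-N\omega^2/(3R))$. Suppose this holds for all $W$ and for the samples used in $Y_i$. Then
\begin{equation}\label{eq:marg}
\sum_bY_i[x_{W\cup(j,b)}]=(1-\delta)(1\pm\omega)Y_i[x_W]\le Y_i[x_W].
\end{equation}

Fix $W$ and $a$ with $|W|+2a\le d$. Let $I,I'$ range over partial assignments of at most $a$ blocks outside $W$. Define a matrix $\vG^{(i)}$ and a diagonal matrix $\vD^{(i)}$ by
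\[
G^{(i)}_{II'}=Y_i[x_Wx_Ix_{I'}]\ge0,\qquad D^{(i)}_{II}=Y_i[x_Wx_I].
\]
Group the $I'$ by their set of blocks and use \eqref{eq:marg}. Row $I$ of $\vG^{(i)}$ then has sum at most $MD^{(i)}_{II}$. So indices with $D^{(i)}_{II}=0$ can be dropped, and
\begin{equation}\label{eq:rows}
\sum_{I,I'}|f_I||f_{I'}|G^{(i)}_{II'}\le M\,\bm f^T\vD^{(i)}\bm f\qquad\text{for all }\bm f .
\end{equation}
We prove by induction that $\vG^{(i)}\succeq(\lambda_0-2it)\vD^{(i)}$.

\medskip\noindent\textbf{Step 2: the case $i=0$.}
Fix $g$. Then $F=\sum_If_Ix_I$ is a multilinear polynomial $\sum_Q\alpha_Q\prod_{j\in Q}\chi_j$ in the independent indicators $\chi_j$ of the blocks that are not erased. Here $\alpha_Q=f_I$ for the assignment $I$ that $g$ induces on $Q$. Write the same polynomial as $\sum_Q\alpha'_Q\prod_{j\in Q}(\chi_j-1+\delta)$. Orthogonality gives $\E_\chi F^2\ge(\delta/2)^d\sum_Q\alpha_Q'^2$. Each $|\alpha_Q|$ is at most $\sum_{Q'}|\alpha'_{Q'}|$, so $\sum_Q\alpha_Q^2\le M^2\sum_Q\alpha_Q'^2$. Multiplying by $x_W$ and averaging gives $\vG^{(0)}\succeq\lambda_0\vD^{(0)}$.

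\medskip\noindent\textbf{Step 3: sampling block $j$.}
Condition on the first $j-1$ samples, and write $\vG,\vD$ for $\vG^{(j-1)},\vD^{(j-1)}$. Assume \eqref{eq:marg} for $Y_{j-1}$, and assume $\vG\succeq\lambda\vD$ with $\lambda=\lambda_0-2(j-1)t$. If $j$ is a block of $W$ or $a=0$, sampling multiplies both matrices by the same nonnegative scalar, and there is nothing to prove.

Otherwise put $\vH=\vG-(\lambda-t)\vD\succeq t\vD$. Split the indices into a class $0$, whose members avoid block $j$, and classes $b\in\Omega$, whose members contain $(j,b)$. We have $\vH_{bb'}=0$ for $b\ne b'$. Taking the Schur complement gives
\[
\sum_b\bm C_b\preceq\vH_{00}\preceq M\vD_{00},\qquad\text{where }\bm C_b=\vH_{0b}\vH_{bb}^{-1}\vH_{b0}\succeq0 .
\]
Block $j$ has not yet been sampled, and $|W|+|I|<d$. So row $I$ of $\vH_{0b}=\vG_{0b}$ has sum at most $MY_{j-1}[x_Wx_Ix_{(j,b)}]\le MR\mu(b)D_{II}$. Column $I'$ has sum at most $MD_{I'I'}$. Cauchy--Schwarz gives
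\[
(\bm f^T\vH_{0b}\bm f')^2\le M^2R\mu(b)\,(\bm f^T\vD_{00}\bm f)(\bm f'^T\vD_{bb}\bm f').
\]
Together with $\vH_{bb}\succeq t\vD_{bb}$, this yields $\bm C_b/\mu(b)\preceq(M^2R/t)\vD_{00}$. Apply Fact~\ref{f:b} to $\vD_{00}^{-1/2}\bm C_b\vD_{00}^{-1/2}/\mu(b)$ with $b\sim\mu$. Except with probability $2(k|\Omega|+1)^d\exp(-Nt^3/(3M^3R))$,
\[
\sum_b\frac{\hat\mu_j(b)}{\mu(b)}\bm C_b\preceq\vH_{00}+t\vD_{00}.
\]
Sampling leaves $\vH_{00}$ unchanged and multiplies $\vH_{0b}$, $\vH_{b0}$ and $\vH_{bb}$ by $\hat\mu_j(b)/\mu(b)$. The last display is thus the Schur complement condition for the new $\vH$ to be positive semidefinite after $t\vD_{00}$ is added. Hence $\vG^{(j)}\succeq(\lambda-2t)\vD^{(j)}$. A union bound over $W$, $a$ and $j$ gives, with the stated probability, both \eqref{eq:marg} and $\vG^{(k)}\succeq(\lambda_0/2)\vD^{(k)}$.

\medskip\noindent\textbf{Step 4: erased blocks.}
Let $\perp_Q=\prod_{j\in Q}(1-\sum_bx_{(j,b)})$. Expanding the product and iterating \eqref{eq:marg} gives
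\[
Y[x_{W'}\!\perp_Q]=\big(\delta^{|Q|}\pm2^{d+1}d\omega\big)Y[x_{W'}]
\]
whenever $W'$ avoids $Q$ and $|W'|+|Q|\le d$. In particular $Y[\perp_{\{j\}}]\le2\delta$. A function $J$ as in the lemma is a nonnegative combination of indicators $x_W\!\perp_Q$ with $|W|+|Q|=l$. For each of them, substitute the fixed values into $F$, so that $F=\sum_If_Ix_I$ avoids these blocks. By \eqref{eq:rows},
\[
Y[x_W\!\perp_QF^2]\ge\big(\delta^d\lambda_0/2-2^{d+1}d\omega M\big)\,\bm f^T\vD^{(k)}\bm f=0 .
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{l:gram}}
Let $\bm\Gamma=m'(\vI_k-\mathbf e\mathbf e^T/k)+\delta\vI_k+\bm Z$. Here $\bm Z$ is symmetric, and its entries on and above the diagonal are independent and uniform on $[-\delta/(2k),\delta/(2k)]$. Since $\norm{\bm Z}\le\delta/2$,
\[
m'(\vI_k-\mathbf e\mathbf e^T/k)\prec\bm\Gamma\preceq(m'+1)\vI_k .
\]
Let the $\vg_j$ be the columns of $\bm O\bm\Gamma^{1/2}$, where $\bm O$ is an independent, uniformly random $m'\times k$ isometry. Their Gram matrix is $\bm\Gamma$, which gives the two norm bounds.

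Condition on $\vg_T$, where $|T|=l<d$ and $j\notin T$. The vector $\vg_j$ is determined by $\bm\alpha=(\ip{\vg_i}{\vg_j})_{i\in T}$, by $\alpha_0=\norm{\vg_j}^2$, and by a uniform direction orthogonal to $\vg_T$. The pair $(\bm\alpha,\alpha_0)$ is uniform on a cube and has density $(k/\delta)^{l+1}$. A standard Gaussian vector has the same description, except that its pair has density
\[
\varphi=(2\pi)^{-l/2}(\det\bm\Gamma_{TT})^{-1/2}\,\chi_\nu(m')\,e^{(m'-\alpha_0)/2}\,(\varrho/m')^{\nu/2-1}.
\]
Here $\nu=m'-l\ge2$, $\chi_\nu$ is the $\chi^2_\nu$ density, and $\varrho=\alpha_0-\bm\alpha^T\bm\Gamma_{TT}^{-1}\bm\alpha$ is the squared distance to the span of $\vg_T$.

On the cube, $m'-\alpha_0\ge m'/k-1$. Schur complements are monotone in the positive semidefinite order, so $\varrho\ge m'(1-1/(k-l))$. As $k-l-1\ge k-d$, this gives $(\varrho/m')^{\nu/2-1}\ge\exp(-m'/(2(k-d)))$. Also $\det\bm\Gamma_{TT}\le(m'+1)^l$. By Stirling's formula, $\chi_\nu(m')\ge e^{-l/2}\chi_\nu(\nu)\ge ce^{-l/2}/\sqrt{m'}$ for an absolute $c>0$. Inserting these bounds in the density ratio $(k/\delta)^{l+1}/\varphi$ proves the lemma. \hfill$\square$

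\begin{thebibliography}{99}
\bibitem{bd} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, 2009.
\bibitem{zhao} Y.-B. Zhao, ``Optimal $k$-thresholding algorithms for sparse optimization problems,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{zl} Y.-B. Zhao and Z.-Q. Luo, ``Analysis of optimal thresholding algorithms for compressed sensing,'' arXiv:1912.10258.
\bibitem{xz} J. Xu and X. Zhang, ``Data-time tradeoffs for optimal $k$-thresholding algorithms in compressed sensing,'' arXiv:2110.06460.
\bibitem{ors} S. Oymak, B. Recht, and M. Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{cj} V. Chandrasekaran and M. I. Jordan, ``Computational and statistical tradeoffs via convex relaxation,'' \emph{Proc. Natl. Acad. Sci.}, vol. 110, 2013.
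\bibitem{wain} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{gz} D. Gamarnik and I. Zadik, ``High-dimensional regression with binary coefficients. Estimating squared error and a phase transition,'' arXiv:1701.04455; see also arXiv:1711.04952.
\bibitem{fp} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' arXiv:2205.09727.
\bibitem{bhk} B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' \emph{SIAM J. Comput.}, vol. 48, 2019.
\bibitem{pap} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran, ``Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes,'' arXiv:2009.01874.
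\bibitem{cl} D. Cifuentes and Z. Li, ``Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron,'' arXiv:2603.18215.
\bibitem{sa} H. D. Sherali and W. P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Math.}, vol. 3, 1990.
\bibitem{las} J. B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol. 11, 2001.
\bibitem{ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness,'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{brs} B. Barak, P. Raghavendra, and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. FOCS}, 2011.
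\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{lll} D. Gamarnik and I. Zadik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{Proc. NeurIPS}, 2018.
\end{thebibliography}

\end{document}
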